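# A short proof of the asymptotic normality of the Bernstein risk ratio estimator

Claude

*Autonomous unpublished manuscript*

**Abstract** Abrams, Janssen, Swanepoel and Veraverbeke (2022) proved that their Bernstein estimator of a ratio of conditional hazard rates is asymptotically normal. We give a short, self-contained proof that needs no theory of the empirical copula process. By monotonicity, the estimated copula derivative lies between two weighted sums whose terms are independent given the first components of the sample. Lindeberg's theorem gives both sums the same limit. As in the original theorem, the data are independent, identically distributed and uncensored, the point is interior, and the copula derivative there lies strictly between 0 and 1. Bounded third order derivatives of the copula are needed only near that point. The proof covers Bernstein orders $m\sim Kn^\alpha$ with $2/5<\alpha<2/3$, which includes the original range $2/5<\alpha<3/5$.

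**Keywords** Bernstein estimator · Concomitants · Copulas · Hazard rate · Lindeberg's theorem

## 1 Introduction

The local dependence between two event times can be described by comparing conditional hazard rates. Let $(T_1,T_2)$ be positive event times with absolutely continuous marginal survival functions $S_1,S_2$ and survival copula $C$, so that $\mathrm P(T_1>t_1,T_2>t_2)=C[S_1(t_1),S_2(t_2)]$. Write $C^{(1)}$ for the partial derivative of $C$ in its first argument. With $u=S_1(t_1)$ and $v=S_2(t_2)$, the risk ratio of Abrams et al. (2022) is

$$
\mathrm{RR}(t_1,t_2)=\frac{\lambda(t_1\mid T_2\ge t_2)}{\lambda(t_1\mid T_2<t_2)}
=\rho\big[u,C(u,v),C^{(1)}(u,v)\big],\qquad 
\rho(s,c,d)=\frac{d\,(s-c)}{c\,(1-d)}. \tag{1}
$$

Their estimator substitutes the empirical margins and the empirical Bernstein copula in (1), and their main theorem gives its normal limit.

The difficulty lies in the estimator of $C^{(1)}$, which depends on two sets of ranks and is evaluated at a random point. Abrams et al. (2022) split its error into four terms. For these they use a central limit theorem at a fixed point and an oscillation bound, namely Theorem 2 and supplementary Lemma 3 of Janssen et al. (2016), together with bias estimates from that paper. For the estimator of $C$ they use weak convergence of the empirical copula process (Fermanian et al., 2004) and an approximation bound from Janssen et al. (2012). We know of no other proof of the theorem. Schärer and Trutschnig (2026) study Bernstein estimators of conditional distributions under weaker smoothness, but their results concern strong consistency.

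The proof below uses none of these results. It treats the two components differently. Conditioning on the first components fixes their ranks and the first coordinate of the random point. The estimator is monotone in the remaining ranks and in the second coordinate of the point, so an upper and a lower bound remove these. It then remains to compute one mean and one variance.

The individual tools are known. Conditional independence of concomitants goes back to Bhattacharya (1974), and regression estimators with rank-based weights were studied by Yang (1981) and Stute (1984). Azadkia and Dette (2026) also condition on one component, to obtain the limit of a kernel rank statistic under Gaussian local alternatives. Reading Bernstein smoothing as a binomial expectation is standard (see, e.g., Segers et al., 2017). So are the asymptotics of the sum of squared Bernstein polynomials (see, e.g., Babu et al., 2002) and its representation by Parseval's identity (see, e.g., Gavrea and Ivan, 2014). Our contribution is to combine conditioning with monotone bounds so that no oscillation estimate is required.

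Section 2 recalls the estimator and writes it as a sum over the observations. Section 3 contains the theorem and its proof. Section 4 discusses the conditions.

## 2 Methods and materials

### 2.1 Nonparametric estimator

Let $(T_{1j},T_{2j})$, $j\ge1$, be independent copies of $(T_1,T_2)$. Let $S_n$, $S_{1n}$ and $S_{2n}$ be the joint and marginal empirical survival functions of the first $n$ pairs, and let $S_{in}^{-1}(x)=\inf\{t\ge0:S_{in}(t)\le x\}$. Put

$$
C_n(x,y)=S_n\big[S_{1n}^{-1}(x),S_{2n}^{-1}(y)\big],\qquad P_{m,k}(x)=\binom mk x^k(1-x)^{m-k},
$$

$$
C_{m,n}(x,y)=\sum_{k=0}^m\sum_{l=0}^m C_n\Big(\frac km,\frac lm\Big)P_{m,k}(x)P_{m,l}(y).
$$

With $u_n=S_{1n}(t_1)$ and $v_n=S_{2n}(t_2)$, the estimator is

$$
\widehat{\mathrm{RR}}_m(t_1,t_2)=\rho(u_n,\widehat C,\widehat D),\qquad 
\widehat C=C_{m,n}(u_n,v_n),\qquad \widehat D=C^{(1)}_{m,n}(u_n,v_n).
$$

It may be given any value when its denominator vanishes.

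### 2.2 Computational formulas

The pairs $(U_j,V_j)=(S_1(T_{1j}),S_2(T_{2j}))$ are independent with distribution function $C$. Almost surely there are no ties, and $u_n$ and $v_n$ are the values at $u$ and $v$ of the empirical distribution functions of the $U_j$ and the $V_j$.

Let $R_j$ and $Q_j$ be the ranks of $U_j$ and $V_j$ in the sample of size $n$, and set $k_j=\lceil mR_j/n\rceil$ and $l_j=\lceil mQ_j/n\rceil$. Then $C_n(k/m,l/m)$ is the proportion of indices $j$ with $k_j\le k$ and $l_j\le l$. The binomial tail $B_k(x)=\sum_{i=k}^mP_{m,i}(x)$ has derivative $mP_{m-1,k-1}(x)$. Hence

$$
\widehat C=\frac1n\sum_{j=1}^nB_{k_j}(u_n)B_{l_j}(v_n),\qquad
\widehat D=\sum_{j=1}^nw_jB_{l_j}(v_n),\qquad
w_j=\frac mnP_{m-1,k_j-1}(u_n). \tag{2}
$$

The weights $w_j$ are nonnegative and depend only on $U_1,\dots,U_n$.

About the integers $k_j,l_j\in\{1,\dots,m\}$ we use only that $k_j$ is determined by $R_j$ and that

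$$
\Big|\frac{k_j}m-\frac{R_j}n\Big|\le\frac1m,\qquad
\Big|\frac{l_j}m-\frac{Q_j}n\Big|\le\frac1m,\qquad
\Big|\#\{j:k_j\le k\}-\frac{nk}m\Big|\le2\quad(0\le k\le m). \tag{3}
$$

The computational formulas of Abrams et al. (2022) are (2) with the slightly different rounding $k_j=\lfloor m(R_j-1)/(n+1)\rfloor+1$, and likewise for $l_j$. That rounding satisfies (3) once $n\ge2m$, so the proof covers both versions.

## 3 Asymptotic normality of the Bernstein risk ratio estimator

**Theorem 1** *Let $u=S_1(t_1)$ and $v=S_2(t_2)$ lie in $(0,1)$. Assume*

*(C1) $C$ has bounded third order partial derivatives in a neighbourhood of $(u,v)$,*

*(C2) $m\sim Kn^\alpha$ with $\frac25<\alpha<\frac23$ and $K>0$.*

*If $D=C^{(1)}(u,v)$ satisfies $0<D<1$, then, as $n\to\infty$,*

$$
\Big(\frac n{m^{1/2}}\Big)^{1/2}\Big[\widehat{\mathrm{RR}}_m(t_1,t_2)-\mathrm{RR}(t_1,t_2)\Big]
\xrightarrow{d}\mathcal N\left(0,\ \frac{\mathrm{RR}^2(t_1,t_2)}{2D(1-D)\sqrt{\pi u(1-u)}}\right).
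$$

Theorem 1 of Abrams et al. (2022) is the case in which (C1) holds on all of $(0,1)^2$ and $\alpha<3/5$.

Throughout, put

$$
\varepsilon=\frac{m^{1/4}}{n^{1/2}},\qquad 
\delta=\frac{\ln n}{n^{1/2}}+\frac1m+\frac mn,\qquad 
\kappa=\frac1{2\sqrt{\pi u(1-u)}}.
$$

Here $\varepsilon$ is the scale of the fluctuations and $\delta$ is the size of the approximation errors. Under (C2) we have $\varepsilon\to0$ and $\delta=o(\varepsilon)$. The term $1/m$ requires $\alpha>2/5$ and the term $m/n$ requires $\alpha<2/3$. All bounds below are for large $n$, with $O$-constants that do not depend on $n$ or on the indices $j,k$.

We first deduce the theorem from Lemmas 1 and 3, which are proved afterwards.

*Proof* We have $C(u,v)>0$. Otherwise $C(\cdot,v)$ would have a minimum at the interior point $u$, forcing $D=0$. Since also $D<1$, the function $\rho$ is smooth near $(u,C(u,v),D)$. At that point

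$$
\frac{\partial\rho}{\partial d}=\frac{\mathrm{RR}(t_1,t_2)}{D(1-D)}.
$$

Now $u_n-u=O_P(n^{-1/2})=o_P(\varepsilon)$, and Lemma 1 gives $\widehat C-C(u,v)=o_P(\varepsilon)$. Lemma 3 gives $(\widehat D-D)/\varepsilon\xrightarrow{d}\mathcal N(0,\kappa D(1-D))$. By the delta method,

$$
\frac{\widehat{\mathrm{RR}}_m(t_1,t_2)-\mathrm{RR}(t_1,t_2)}{\varepsilon}
=\frac{\mathrm{RR}(t_1,t_2)}{D(1-D)}\cdot\frac{\widehat D-D}{\varepsilon}+o_P(1),
$$

which has the stated limit. □

The lemmas rest on two observations.

*Taylor expansion.* Regard $C$ as a distribution function on $\mathbb R^2$, and set $C^{(1)}=0$ wherever the derivative does not exist. Each $C(\cdot,y)$ is nondecreasing and 1-Lipschitz, hence the integral of its derivative. Thus $0\le C^{(1)}\le1$, and for each $y$ we have $\mathrm P(V_j\le y\mid U_j)=C^{(1)}(U_j,y)$ almost surely. For $\phi=C$ and for $\phi=C^{(1)}$ there are constants $a,b$ such that, on all of $\mathbb R^2$,

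$$
\phi(x,y)=\phi(u,v)+a(x-u)+b(y-v)+O\big((x-u)^2+(y-v)^2\big). \tag{4}
$$

Near $(u,v)$ this follows from (C1), and elsewhere from the boundedness of $\phi$. For the same reasons,

$$
C^{(1)}(x,y)=D+O(|x-u|+|y-v|). \tag{5}
$$

*Monotone bounds.* The Dvoretzky–Kiefer–Wolfowitz inequality states that the empirical distribution function $F_n$ of $n$ independent observations from $F$ satisfies $\mathrm P(\sup|F_n-F|>z)\le2e^{-2nz^2}$ for $z>0$ (Massart, 1990). Apply it to each margin with $z=n^{-1/2}\ln n$. By the Borel–Cantelli lemma and (3), almost surely, for all large $n$ and all $j\le n$,

$$
|u_n-u|\le\delta,\qquad |v_n-v|\le\delta,\qquad |k_j/m-U_j|\le\delta,\qquad |l_j/m-V_j|\le\delta. \tag{6}
$$

Introduce auxiliary variables, independent of each other and of the data, by

$$
X^\pm=\frac{\mathrm{Bin}(m,u\pm\delta)}m\pm\delta,\qquad 
Y^\pm=\frac{\mathrm{Bin}(m,v\pm\delta)}m\pm\delta .
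$$

They satisfy

$$
\mathrm E(Y^\pm-v)=\pm2\delta,\qquad \mathrm E(Y^\pm-v)^2\le m^{-1}+4\delta^2=O(\delta), \tag{7}
$$

and the same holds for $X^\pm-u$. Define the nonrandom functions $f^\pm(x)=\mathrm P(X^\pm\ge x)$ and $g^\pm(y)=\mathrm P(Y^\pm\ge y)$. The probability $\mathrm P(\mathrm{Bin}(m,p)/m\ge y)$ is nondecreasing in $p$ and nonincreasing in $y$. Therefore (6) implies

$$
f^-(U_j)\le B_{k_j}(u_n)\le f^+(U_j),\qquad g^-(V_j)\le B_{l_j}(v_n)\le g^+(V_j). \tag{8}
$$

**Lemma 1** *Under the assumptions of Theorem 1, $\widehat C=C(u,v)+O_P(\delta)$.*

*Proof* By (2) and (8), with probability tending to one, $\widehat C$ lies between the two averages $n^{-1}\sum_jf^\pm(U_j)g^\pm(V_j)$. Their terms are independent and lie in $[0,1]$, so their variances are at most $1/n\le\delta^2$. By (4) and (7), their means are

$$
\mathrm P(U_1\le X^\pm,V_1\le Y^\pm)=\mathrm E\,C(X^\pm,Y^\pm)=C(u,v)+O(\delta).
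$$

Chebyshev's inequality completes the proof. □

To treat $\widehat D$ in the same way, we need the following properties of the weights.

**Lemma 2** *Under the assumptions of Theorem 1, almost surely,*

*(a) $\sum_jw_j=1+O(\delta)$, and $\sum_jw_j(U_j-u)^r=O(\delta)$ for $r=1,2$;*

*(b) $\max_jw_j=O(\varepsilon^2)$ and $\sum_jw_j^2\sim\kappa\varepsilon^2$.*

*Proof* Put $p_k=P_{m-1,k-1}(u_n)$ and $N_k=\#\{j:k_j=k\}$ for $1\le k\le m$. By (3), $mN_k/n=1+O(m/n)=1+O(\delta)$.

(a) Let $h(x)=(x-u)^r$ with $r\in\{0,1,2\}$. Grouping the indices $j$ by the value of $k_j$ and using (6),

$$
\sum_jw_jh(U_j)=\sum_k\frac{mN_k}n\,p_k\,h\Big(\frac km\Big)+O(\delta)=\sum_kp_k\,h\Big(\frac km\Big)+O(\delta). \tag{9}
$$

The masses $p_k$ at the points $k/m$ form a shifted and rescaled binomial law. Its mean is $u_n+(1-u_n)/m=u+O(\delta)$ and its variance is at most $1/m\le\delta$. This proves (a).

(b) The modulus of $\sum_kp_ke^{iks}$ is $\psi(s)=\{1-4u_n(1-u_n)\sin^2(s/2)\}^{(m-1)/2}$. Set $J_r=(2\pi)^{-1}\int_{-\pi}^\pi\psi(s)^r\,\mathrm ds$ for $r=1,2$. Fourier inversion gives $\max_kp_k\le J_1$, and Parseval's identity gives $\sum_kp_k^2=J_2$.

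Substitute $s=z/\sqrt m$. Since $u_n\to u$ and $|\sin(s/2)|\ge|s|/\pi$ on $[-\pi,\pi]$, the integrand is eventually at most $\exp\{-u(1-u)z^2/\pi^2\}$. By dominated convergence,

$$
\sqrt m\,J_r\to\frac1{2\pi}\int_{\mathbb R}e^{-ru(1-u)z^2/2}\,\mathrm dz=\frac1{\sqrt{2\pi ru(1-u)}}.
$$

As $m/n=\varepsilon^2\sqrt m$, we get $\max_jw_j\le(m/n)J_1=O(\varepsilon^2)$ and

$$
\sum_jw_j^2=\Big(\frac mn\Big)^2\sum_kN_kp_k^2\sim\frac mnJ_2\sim\kappa\varepsilon^2. \qquad\square
$$

**Lemma 3** *Under the assumptions of Theorem 1, $(\widehat D-D)/\varepsilon\xrightarrow{d}\mathcal N(0,\kappa D(1-D))$.*

*Proof* Let $D^\pm=\sum_jw_jg^\pm(V_j)$. By (2) and (8), $D^-\le\widehat D\le D^+$ with probability tending to one. Hence, for every real $z$,

$$
\mathrm P(D^+\le D+\varepsilon z)-o(1)\le\mathrm P(\widehat D\le D+\varepsilon z)\le\mathrm P(D^-\le D+\varepsilon z)+o(1).
$$

It therefore suffices to prove the assertion for each of $D^+$ and $D^-$. Fix a sign, write $g=g^\pm$ and $Y=Y^\pm$, and let $Y'$ be an independent copy of $Y$.

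Condition on the whole sequence $\mathbf U=(U_1,U_2,\dots)$. The weights become constants, which satisfy Lemma 2 for almost every $\mathbf U$, and the $V_j$ are conditionally independent. We have $g(y)=\mathrm P(Y\ge y)$ and $g(y)^2=\mathrm P(\min(Y,Y')\ge y)$. So (4), (5) and (7) give

$$
\begin{aligned}
\mathrm E[g(V_j)\mid\mathbf U]&=\mathrm E\big[C^{(1)}(U_j,Y)\mid\mathbf U\big]=D+a(U_j-u)+O\big((U_j-u)^2+\delta\big),\\
\mathrm E[g(V_j)^2\mid\mathbf U]&=\mathrm E\big[C^{(1)}(U_j,\min(Y,Y'))\mid\mathbf U\big]=D+O\big(|U_j-u|+\delta^{1/2}\big).
\end{aligned}
$$

The second line uses $\mathrm E|\min(Y,Y')-v|\le2\,\mathrm E|Y-v|=O(\delta^{1/2})$. It follows that

$$
\mathrm{Var}[g(V_j)\mid\mathbf U]=D(1-D)+O\big(|U_j-u|+\delta^{1/2}\big).
$$

Lemma 2(a) and the Cauchy–Schwarz inequality give $\sum_jw_j|U_j-u|=O(\delta^{1/2})$. Summing over $j$ and using Lemma 2, we obtain

$$
\begin{aligned}
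\mathrm E[D^\pm\mid\mathbf U]&=D+O(\delta)=D+o(\varepsilon),\\
\mathrm{Var}[D^\pm\mid\mathbf U]&=D(1-D)\sum_jw_j^2+O\big(\delta^{1/2}\max_jw_j\big)\sim\kappa D(1-D)\,\varepsilon^2 .
\end{aligned}
$$

The centred summands of $D^\pm/\varepsilon$ are bounded in absolute value by $\max_jw_j/\varepsilon=O(\varepsilon)\to0$, so Lindeberg's condition holds. Thus, for almost every $\mathbf U$, the conditional distribution function of $(D^\pm-D)/\varepsilon$ converges to that of $\mathcal N(0,\kappa D(1-D))$. Taking expectations, by bounded convergence, gives the same limit unconditionally. □

This completes the proof of Theorem 1.

## 4 Discussion

The proof compares no empirical process at a random point with its value at a fixed point. In the original argument that comparison needs the oscillation bound and is the source of the restriction $\alpha<3/5$. Here the single pair of inequalities (8) removes the need for that bound and for weak convergence of the empirical copula process. Lindeberg's theorem replaces the fixed-point limit theorem of Janssen et al. (2016).

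Smoothness enters only through (4) and (5), which is why (C1) can be local. This matters for the Clayton copula with $\theta>0$, used in the simulations of Abrams et al. (2022). Its density at $(x,x)$ is $(1+\theta)x^{-1}(2-x^\theta)^{-2-1/\theta}$, which is unbounded as $x\to0$. Its third order derivatives therefore cannot all be bounded on $(0,1)^2$, although the local condition holds at every interior point.

Finally, one extra step extends Theorem 1 to $2/5<\alpha<1$. Delete the term $m/n$ from $\delta$, so that $\delta=o(\varepsilon)$ on this whole range. We still have $mN_k/n=1+o(1)$ uniformly in $k$, and this suffices everywhere except in the second equality of (9). For that equality, use (3) to write $N_k=n/m+e_k-e_{k-1}$ with $|e_k|\le2$ and $e_0=e_m=0$. The binomial law is unimodal, so $\sum_k|p_{k+1}-p_k|\le2\max_kp_k=O(m^{-1/2})$. By summation by parts, the two sums over $k$ in (9) differ by

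$$
\frac mn\sum_{k=1}^{m-1}e_k\Big[p_k\,h\Big(\frac km\Big)-p_{k+1}\,h\Big(\frac{k+1}m\Big)\Big]=O\Big(\frac{m^{1/2}}n\Big)=O(\delta).
$$

Hence (9) remains valid, and the rest of the proof is unchanged.
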